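# THE PRICE OF UNOBSERVED HETEROGENEITY: MINIMAX ESTIMATION OF THE CONDITIONAL DISTRIBUTION FUNCTION IN MIXTURES OF SMOOTH REGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has a density bounded above and away from zero on $[0,1]^d$. Suppose that $Y$ is the value at $X$ of an unobserved random curve. The curves and their mixing weights lie in a Hölder ball of regularity $\alpha$, and the mixing distribution is otherwise arbitrary. We determine the minimax integrated squared risk for the conditional distribution function, up to constants if $\alpha\ne d/2$ and up to a logarithm if $\alpha=d/2$. The regression exponent $2\alpha/(2\alpha+d)$ is correct only on an intermediate range of $\alpha$. For $d\ge2$ and large $\alpha$ a smaller exponent takes over, which tends to $(d+2)/(2d+1)$ instead of $1$. A minimum contrast estimator attains these rates, and it can be made adaptive on compact sets. We also treat energy distances for vector responses when $\alpha>d/2$, and independent right censoring on an interval strictly inside the follow-up period.

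**AMS subject classification.** 62G08, 62C20, 62N02.

**Keywords.** Adaptive estimation. Censored data. Conditional distribution function. Mixtures of regressions. Random coefficients.

## 1. Introduction

Let $F(x,y)=\mathbb P(Y\le y\mid X=x)$. Brunel, Comte and Lacour (2008) estimate $F$ by minimizing a mean square contrast integrated in $y$. They show, for a real covariate, that the $y$-direction costs nothing: on their anisotropic Besov balls, the optimal rate is that of a regression function having the regularity of $F$ in $x$. This suggests that a whole conditional distribution is no harder to learn than a conditional mean.

Regularity of $F$ in $x$, however, is not the same as a smooth effect of the covariate. If $Y=X$, then $F(x,y)=\mathbf 1_{\{x\le y\}}$ is discontinuous. The three examples simulated in that paper are specified in another way: two are a smooth curve plus noise, and the third is a mixture of two noisy lines. All have the form
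$$Y=b(X,U),\tag{1}$$
where $U$ is unobserved and each curve $b(\cdot,u)$ is smooth. This is the nonseparable model of econometrics (Hoderlein and Mammen, 2007), and the model behind conditional generators. If $U$ is independent of $X$ and the curves lie in a Hölder ball of regularity $\alpha$, the conditional mean can be estimated at the rate $n^{-2\alpha/(2\alpha+d)}$ of Stone (1982). We ask whether $F$ can.

We put no restriction on the dimension of $U$ and assume neither monotonicity nor continuity in $u$. The law of $U$ may depend smoothly on $X$, and $Y$ need not have a conditional density. For a design density bounded above and away from zero, we prove that the minimax rate is $n^{-\rho}$, up to a logarithm at $\alpha=d/2$, where
$$\rho=\begin{cases}\dfrac{\alpha}{d}, & \alpha\le d/2,\\[2mm] \dfrac{2\alpha}{2\alpha+d}, & d/2\le\alpha\le\alpha_d,\\[2mm] \dfrac{(d+2)\alpha-d}{(2d+1)\alpha-d}, & \alpha\ge\alpha_d.\end{cases}\tag{2}$$
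Here $\alpha_1=\infty$, and for $d\ge2$ the number $\alpha_d$ is the larger root of
$$2(d-1)\alpha^2-d(d+2)\alpha+d^2.\tag{3}$$
For instance, $\alpha_2=2+\sqrt2$ and $\alpha_3=3$.

With one covariate and $\alpha>1/2$, the $y$-direction thus remains free, even though $F$ may be discontinuous. With two or more covariates this fails for very smooth curves. In the plane, the mean can be estimated at a nearly parametric rate when $\alpha$ is large, but no estimator of $F$ improves on $n^{-4/5}$. The obstruction comes from curves that cross with many different slopes. It is already present for affine curves and bounded conditional densities.

Earlier rates rest mainly on regularity of the conditional law. This is the case for the kernel and local polynomial methods of Stute (1986), Dabrowska (1989) and Hall et al. (1999). It is also the case for the minimax results of Pic et al. (2023) for the present loss, and of Kunkel et al. (2026) for multivariate scores. Wasserstein losses under Lipschitz or Hölder continuity of the conditional law are studied by Dombry et al. (2023), Bénézet et al. (2024) and Park et al. (2026). Tang and Yang (2025) allow higher regularity and a moving support, but require a smooth density on a smooth manifold. In model (1), estimators that average the indicators $\mathbf 1_{\{Y_i\le y\}}$ with weights depending only on the covariates cannot beat $n^{-1/(d+1)}$, however smooth the curves are (Proposition 1).

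Closer to (1), Shen and Meinshausen (2025) and Chai et al. (2026) fit neural generators. For affine curves, Beran and Hall (1992) and Holzmann and Meister (2020) estimate the law of the random coefficients, which is a different, ill-posed problem. Kim (2026) predicts the law of particles moving with a regular velocity field and also finds that fixed-weight averages are suboptimal. To our knowledge, none of these works gives the third exponent in (2) or the threshold $\alpha_d$.

Our estimator minimizes the contrast of Brunel, Comte and Lacour over mixtures of curves. The main new step is in its analysis. We project the empirical process in $x$ *along the unobserved curve that carries each observation*. The remainder is governed by the steep crossings of two Hölder curves, and these can be counted.

Section 2 contains the results for complete data, and Section 3 deals with censoring. All proofs are in Section 4. The results are statistical: we do not claim a polynomial-time algorithm.

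## 2. The uncensored case

### 2.1. Assumptions on the model and examples

Throughout, $n\ge4$ and $X$ takes its values in $A_1=[0,1]^d$. We assume:

**[A1]** The density of $X$ satisfies $0<f_0\le f_X\le f_1<\infty$ on $A_1$.

Let $\alpha>0$, $L\ge1$ and $m=\lceil\alpha\rceil-1$. Consider the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,m$ are bounded by $L$, those of order $m$ being $(\alpha-m)$-Hölder with constant $L$. Their restrictions to $A_1$ form a compact convex subset $\mathcal H(\alpha,L)$ of $C(A_1)$. We call its elements curves, whatever $d$ is.

Let $\mathcal N(\alpha,L)$ be the set of probability measures $\nu$ on pairs $(w,b)\in\mathcal H(\alpha,L)^2$ with $w\ge0$, such that $\int w(x)\,\nu(dw,db)=1$ for every $x\in A_1$. Put
$$\nu_x=\int w(x)\,\delta_{b(x)}\,\nu(dw,db),\qquad F_\nu(x,y)=\nu_x((-\infty,y]).\tag{4}$$
Our model is that $Y$ has conditional law $\nu_x$ given $X=x$, for some $\nu\in\mathcal N(\alpha,L)$. Only $F_\nu$ is to be estimated; $\nu$ is in general not identifiable. Here are some examples.

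- With $w\equiv1$ we get model (1), with $U$ arbitrary and independent of $X$. This includes smooth conditional quantile curves.
- The linear random coefficient model is $Y=U_0+U^\top X$, with $(U_0,U)\in[-1,1]^{d+1}$ independent of $X$. We denote it by $\mathcal N_{\rm aff}$.
- With constant curves $b\equiv y$ and weights $w=\pi(\cdot,y)$, we get every conditional density $\pi$ on $[0,1]$ whose sections $\pi(\cdot,y)$ lie in $\mathcal H(\alpha,L)$.

### 2.2. Estimation procedure

Define
$$\gamma_n(\nu)=\frac1n\sum_{i=1}^n\int_{\mathbb R}\big(F_\nu(X_i,y)-\mathbf 1_{\{Y_i\le y\}}\big)^2dy.\tag{5}$$
Up to a term free of $\nu$, this is the contrast of Brunel, Comte and Lacour. It is also the empirical continuous ranked probability score (Gneiting and Raftery, 2007).

Finitely supported measures are weakly dense in $\mathcal N(\alpha,L)$. To see this, cut the set of pairs into small pieces and move the mass of each piece to its barycentre. Fix a dense sequence of such measures. Let $\hat\nu$ be its first element whose contrast is within $1/n$ of the infimum over $\mathcal N(\alpha,L)$, and set $\hat F_{\alpha,L}=F_{\hat\nu}$. This estimator is a proper distribution function in $y$.

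### 2.3. Main result

Write $\|t\|^2=\int_{A_1}\int_{\mathbb R}t^2\,dy\,dx$. Let $r_n=n^{-\rho}$ with $\rho$ given by (2), except that $r_n=n^{-1/2}\log n$ if $\alpha=d/2$.

**Theorem 1.** *Under [A1], for all $\alpha>0$ and $L\ge1$,*
$$\sup_{\nu\in\mathcal N(\alpha,L)}\mathbb E\|\hat F_{\alpha,L}-F_\nu\|^2\le Cr_n,$$
*where $C$ depends only on $\alpha,L,d,f_0,f_1$.*

The pair $(\alpha,L)$ can be chosen from the data. Fix a compact interval $A_2$, and put $A=A_1\times A_2$ and $M_n=\lceil\log n\rceil$. From the first $\lfloor n/2\rfloor$ observations compute $\hat F_{\alpha',L'}$ for
$$\alpha'\in\{k/M_n:1\le k\le M_n^2\},\qquad L'\in\{1,\dots,M_n\}.$$
Let $\tilde F$ be the candidate that minimizes (5) on the remaining observations, the integral being restricted to $A_2$.

**Theorem 2.** *Under [A1], for all $\alpha>0$ and $L\ge1$,*
$$\sup_{\nu\in\mathcal N(\alpha,L)}\mathbb E\|(\tilde F-F_\nu)\mathbf 1_A\|^2\le Cr_n,$$
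*where $C$ depends only on $\alpha,L,d,f_0,f_1$ and $A_2$.*

### 2.4. Lower bound

**Theorem 3.** *Fix any design density satisfying [A1]. For all $\alpha>0$ and $L\ge1$ there is $c>0$ such that*
$$\inf_{\hat F}\sup_{\nu\in\mathcal N(\alpha,L)}\mathbb E\|\hat F-F_\nu\|^2\ge c\,n^{-\rho},$$
*where the infimum is over all estimators. The bound already holds on the submodel $w\equiv1$. If $\alpha\ge d/2$, one may also require a conditional density bounded by a suitable constant depending on $\alpha,L,d$.*

Theorems 1 and 3 establish (2). They have the following counterpart for affine curves.

**Corollary 1.** *Under [A1], for every $\varepsilon>0$,*
$$c\,n^{-\frac{d+2}{2d+1}}\le\inf_{\hat F}\sup_{\nu\in\mathcal N_{\rm aff}}\mathbb E\|\hat F-F_\nu\|^2\le C_\varepsilon\, n^{-\frac{d+2}{2d+1}+\varepsilon}.$$

The usual smoothers are far from this rate.

**Proposition 1.** *Assume [A1]. Let $\hat F(x,y)=\sum_iW_i(x)\mathbf 1_{\{Y_i\le y\}}$, where the real weights $W_i(x)$ depend only on $x,X_1,\dots,X_n$ and sum to one. Then*
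$$\sup_{\nu\in\mathcal N_{\rm aff}}\mathbb E\|\hat F-F_\nu\|^2\ge c\,n^{-1/(d+1)},$$
*where $c>0$ depends only on $d$ and $f_1$.*

This covers kernel, nearest neighbour and local polynomial estimators, and least squares on spaces containing the constants, provided their tuning does not use the responses.

### 2.5. Vector responses and energy distances

Let now $Y\in\mathbb R^q$. The model is still (4), each coordinate of $b$ lying in $\mathcal H(\alpha,L)$. For $0<\lambda<2$ and signed measures $\sigma,\sigma'$ of mass zero with finite moments of order $\lambda$, set
$$\langle\sigma,\sigma'\rangle_\lambda=-\frac12\iint|y-y'|^\lambda\,\sigma(dy)\,\sigma'(dy').$$
This is a scalar product, and its norm $|\cdot|_\lambda$ defines the energy distance of order $\lambda$ (Székely and Rizzo, 2013). When $q=\lambda=1$, it is the $L^2$ scalar product of the distribution functions of $\sigma$ and $\sigma'$. Define $\hat\nu$ as before, with $\gamma_n(\nu)=n^{-1}\sum_i|\nu_{X_i}-\delta_{Y_i}|_\lambda^2$. Put
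$$e_1=\frac{\lambda\alpha}{d},\qquad e_2=\frac{2\alpha}{2\alpha+d},\qquad e_3=\frac{(d+1+\lambda)\alpha-d}{(2d+1)\alpha-d},$$
with the convention $e_3=\infty$ if $\alpha\le1$.

**Theorem 4.** *Assume [A1] and $\alpha>d/2$. Let $q\ge1$, $0<\lambda<2$ and $e=\min(e_1,e_2,e_3)$. For the loss $\int_{A_1}|\hat\nu_x-\nu_x|_\lambda^2\,dx$, the minimax risk is at least $cn^{-e}$. The risk of $\hat\nu$ is at most $Cn^{-e}$, with an extra factor $\log n$ if $e_1=\min(e_2,e_3)$.*

The exponent does not depend on the dimension of the response.

## 3. The censored case

### 3.1. Estimation procedure

Suppose that $Y\ge0$ is real. We observe $X_i$, $Z_i=Y_i\wedge C_i$ and $\mathbf 1_{\{Y_i\le C_i\}}$. The censoring times $C_i\ge0$ are i.i.d. with distribution function $G$ and are independent of the pairs $(X_i,Y_i)$. For known $\tau>0$ and $c_0>0$ we assume:

**[A2]** $G$ is continuous and $\mathbb P(Z_1>\tau)\ge c_0$.

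Let $\hat G$ be the Kaplan–Meier estimator of $G$. Following Koul et al. (1981), put
$$\hat v_i=\frac{\mathbf 1_{\{Y_i\le C_i,\ Z_i\le\tau\}}}{\max(1-\hat G(Z_i),\,c_0)}.$$
Fix $0<\tau'<\tau$. Take a smooth nondecreasing function $T$ whose derivative has compact support in $(-\infty,\tau]$ and equals $1$ on $[0,\tau']$. Define $\hat F^{\,c}$ as in Section 2.2, with the contrast
$$\frac1n\sum_{i=1}^n\int\big(F_\nu(X_i,y)-\hat v_i\mathbf 1_{\{Z_i\le y\}}\big)^2\,T'(y)\,dy.\tag{6}$$

### 3.2. Risk bound

**Theorem 5.** *Let $A=A_1\times[0,\tau']$. Under [A1] and [A2], for $\nu\in\mathcal N(\alpha,L)$,*
$$\mathbb E\|(\hat F^{\,c}-F_\nu)\mathbf 1_A\|^2\le Cr_n,$$
*where $C$ depends only on $\alpha,L,d,f_0,f_1,c_0,T$. If $L>\tau$ and $1-G(\tau)>c_0$, the minimax risk over these laws is at least $cn^{-\rho}$, even when $G$ is known.*

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on $\nu$ or on the resolution parameters introduced below. In the setting of Theorem 4, $r_n$ denotes the rate in its upper bound.

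For $\lambda=1$ and $\alpha>d/2$ the two definitions of $r_n$ agree. Indeed $e_1>e_2$, and $e_3<e_2$ holds exactly when $\alpha>1$ and (3) is positive. The polynomial (3) is negative at $1$ and at $d/2$, so this means $\alpha>\alpha_d$.

### 4.1. Proof of Theorem 1 and of the upper bound in Theorem 4

Take first $q=1$. Let $\mathcal S=\mathcal S(\alpha,L)$ be the set of signed measures $\mu$ on $\mathcal H(\alpha,L)^2$, of total variation at most $3$, such that $\mu_x$, defined as in (4), has mass zero for every $x$. Put
$$Q_\mu(x)=\langle\mu_x,\mu_x\rangle_\lambda,\qquad \Lambda_\mu(x,y)=\langle\delta_y-\delta_L,\mu_x\rangle_\lambda,$$
$$\|\mu\|_f^2=\int Q_\mu f_X,\qquad \|\mu\|_n^2=\frac1n\sum_iQ_\mu(X_i).$$

**Proposition 2.** *Assume [A1], and either $\alpha>d/2$ or $\lambda=1$. Let $(X_i,Y_i,v_i)$ be i.i.d., where $(X_i,Y_i)$ follows (4) with $\nu\in\mathcal N(\alpha,L)$, and $0\le v_i\le\bar v$ for a constant $\bar v$. Set*
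$$\xi_n(\mu)=\frac1n\sum_i\Big(v_i\Lambda_\mu(X_i,Y_i)-\mathbb E\big[v_i\Lambda_\mu(X_i,Y_i)\mid X_i\big]\Big).$$
*Then*
$$\mathbb E\sup_{\mu\in\mathcal S}\Big\{\tfrac12\|\mu\|_f^2-\|\mu\|_n^2+4|\xi_n(\mu)|\Big\}\le Cr_n.$$

With $v_i=1$ we have $\xi_n(\mu)=n^{-1}\sum_i\langle\delta_{Y_i}-\nu_{X_i},\mu_{X_i}\rangle_\lambda$. For $\hat\mu=\hat\nu-\nu\in\mathcal S$,
$$\|\hat\mu\|_n^2-2\xi_n(\hat\mu)=\gamma_n(\hat\nu)-\gamma_n(\nu)\le1/n.$$
Therefore
$$\tfrac12\|\hat\mu\|_f^2\le\frac1n+\Big\{\tfrac12\|\hat\mu\|_f^2-\|\hat\mu\|_n^2+2\xi_n(\hat\mu)\Big\},\tag{7}$$
and Proposition 2 and [A1] give the result.

For $q>1$, inequality (7) still holds. The function $|y|^\lambda$ is a constant multiple of the average of $|\theta^\top y|^\lambda$ over unit vectors $\theta$. Hence the expression in braces is a constant multiple of the average of the same expression for the real responses $\theta^\top Y_i$ and the curves $\theta^\top b\in\mathcal H(\alpha,\sqrt qL)$. Apply Proposition 2 for each $\theta$. ∎

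### 4.2. Proof of Proposition 2

**Symmetrization.** Let $\epsilon_i$ be independent random signs, and let $R_n(\phi)=n^{-1}\sum_i\epsilon_i\phi(X_i,Y_i)$. We symmetrize while keeping a negative quadratic term, as in Liang et al. (2015). The expression to be bounded equals
$$\Big[\|\mu\|_f^2-\|\mu\|_n^2-\tfrac14\|\mu\|_f^2\Big]+\Big[4|\xi_n(\mu)|-\tfrac14\|\mu\|_f^2\Big].$$
For the first bracket use an independent copy of the $X_i$. For the second use a conditionally independent copy of $(Y_i,v_i)$ given $X_i$. After symmetrization, the expectation over the signs is an even convex function of each $v_i$, so we may replace $v_i$ by $\bar v$. It thus suffices to prove, for each fixed $c>0$, that
$$\Gamma:=\mathbb E\sup_{\mu\in\mathcal S}\Big\{|R_n(\Lambda_\mu)|+|R_n(Q_\mu)|-c\int Q_\mu\Big\}\le Cr_n.\tag{8}$$

We use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1): for $\varepsilon\le1$, the set $\mathcal H(\alpha,L)$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-d/\alpha})$ elements.

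**The case $\lambda=1$, $\alpha\le d/2$.** The functions $\Lambda_\mu$ and $Q_\mu$ are integrals, against measures of bounded total variation, of the functions
$$w(x)\big(|L-b(x)|-|y-b(x)|\big),\qquad w(x)w'(x)|b(x)-b'(x)|.$$
These two classes satisfy the same entropy bound. Dudley's inequality gives
$$\Gamma\le C\Big(\varepsilon+n^{-1/2}\int_\varepsilon^Cu^{-d/(2\alpha)}du\Big),$$
and $\varepsilon=n^{-\alpha/d}$ yields (8).

**The case $\alpha>d/2$.** We decompose the scalar product over scales. Let $\chi_1=\varphi*\varphi$, where $\varphi$ is even, smooth, compactly supported and $\int\varphi^2=1$. By a change of variable,
$$-\tfrac12|y|^\lambda=c_\lambda\int_0^\infty\big(\chi_1(Ky)-1\big)\frac{dK}{K^{1+\lambda}}$$
with $c_\lambda>0$. The integral over $0<K<1$ is a smooth function of $y$, since $\chi_1(0)=1$, $\chi_1'(0)=0$ and $\lambda<2$. Let $\chi_0$ be an even, smooth, compactly supported function that agrees with it on $[-2L,2L]$.

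For $(\chi,K)=(\chi_0,1)$, or for $\chi=\chi_1$ and $K\ge1$, the form
$$\langle\sigma,\sigma'\rangle=\iint\chi\big(K(y-y')\big)\,\sigma(dy)\,\sigma'(dy')\tag{9}$$
is positive semidefinite on measures of mass zero on $[-L,L]$. Let $\Gamma(\chi,K)$ be the quantity (8) computed with this form. Additive constants in the kernel play no role, so
$$\Gamma\le c_\lambda\Gamma(\chi_0,1)+c_\lambda\int_1^\infty\Gamma(\chi_1,K)\frac{dK}{K^{1+\lambda}}.\tag{10}$$

Fix an integer $r>2\alpha$. When $\alpha>1$, put $\beta=\alpha/(\alpha-1)$ and require also $r>\beta$.

**Lemma 1.** *One has $\Gamma(\chi,K)\le C$. If $1\le K\le n^{\alpha/d}$, then $\Gamma(\chi,K)\le C(V_1(K)+V_2(K))$, where*
$$V_1(K)=\Big(\frac{K^{d/\alpha}}n\Big)^{e_2},\qquad V_2(K)=\frac{K^d}{n}\min_{p\in\{\beta,r\}}z^{-d/(2d+p)},\qquad z=\frac{K^{2d+1-d/\alpha}}n.$$
*The term $V_2$ is absent if $\alpha\le1$.*

We insert this bound in (10). The range $K>n^{\alpha/d}$ contributes $O(n^{-e_1})$. The function $K^{-\lambda}V_1(K)$ is a multiple of a power of $K$. It equals $n^{-e_2}$ at $K=1$ and $n^{-e_1}$ at $K=n^{\alpha/d}$.

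For $\alpha>1$, let $K_*\in(1,n^{\alpha/d})$ be the point where $z=1$. The function $K^{-\lambda}V_2(K)$ is a multiple of a power of $K$ on each side of $K_*$. Its values at $1$, $K_*$ and $n^{\alpha/d}$ are respectively
$$n^{-e_0},\qquad n^{-e_3},\qquad n^{-e_1},\qquad\text{where } e_0=1-\frac d{2d+r}>e_2.$$

The integral of a nonconstant power against $dK/K$ is at most a constant times its larger endpoint value. A constant function gives an extra factor $O(\log n)$. Since $e_0>e_2$, this factor affects the total only if $e_1=\min(e_2,e_3)$. Finally, $\Gamma(\chi_0,1)\le Cn^{-e_2}$. This proves (8). ∎

### 4.3. Proof of Lemma 1

Here $Q_\mu$ and $\Lambda_\mu$ refer to the form (9). They are uniformly bounded and $Q_\mu\ge0$, which gives the first assertion.

We realize the sample through latent curves. Given $X_i$, draw a pair from $w(X_i)\nu(dw,db)$, call $B_i$ its second component, and set $Y_i=B_i(X_i)$. For every nonnegative measurable $\phi$,
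$$\mathbb E\,\phi(X_i,B_i)\le Lf_1\sup_{B\in\mathcal H(\alpha,L)}\int_{A_1}\phi(x,B)\,dx.\tag{11}$$

Let $\eta=2^{-J}\le K^{-1/\alpha}$. Let $\Pi$ be the orthogonal projection of $L^2(A_1)$ onto the functions that are polynomials of degree less than $r$ in each variable on each dyadic cube of side $\eta$. Its kernel $k$ satisfies
$$\int|k(x',x)|\,dx\le C,\qquad\int k(x',x)^2dx\le C\eta^{-d}.\tag{12}$$

Consider $\Lambda_\mu$ along the $i$-th latent curve:
$$\phi_i(x)=\Lambda_\mu(x,B_i(x))=\langle\delta_{B_i(x)}-\delta_L,\mu_x\rangle.$$
Then $\Lambda_\mu(X_i,Y_i)=\phi_i(X_i)$. We split $\phi_i$ and $Q_\mu$ into their projections and their remainders.

**The projections.** Define the random measure and the random function
$$\Xi(x)=\frac1n\sum_i\epsilon_ik(X_i,x)\big(\delta_{B_i(x)}-\delta_L\big),\qquad \Xi_0(x)=\frac1n\sum_i\epsilon_ik(X_i,x).$$
Neither depends on $\mu$. By the Cauchy–Schwarz inequality for (9),
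$$\Big|\frac1n\sum_i\epsilon_i\Pi\phi_i(X_i)\Big|=\Big|\int\langle\Xi(x),\mu_x\rangle\,dx\Big|\le\frac c2\int Q_\mu+C\int\langle\Xi,\Xi\rangle.$$
Since $0\le Q_\mu\le C$, we also have
$$|R_n(\Pi Q_\mu)|=\Big|\int Q_\mu\Xi_0\Big|\le\frac c2\int Q_\mu+C\int\Xi_0^2.$$
The terms in $\int Q_\mu$ are absorbed by the negative term of (8). By (12) and the independence of the signs, the other two terms have expectation at most $C\eta^{-d}/n$.

**The remainders.** Put
$$\Omega^2=K^{-1}\min\{(K\eta)^\beta,(K\eta)^r\}\ \text{ if }\alpha>1,\qquad\Omega=0\ \text{ if }\alpha\le1.$$

**Lemma 2.** *Let $\alpha>d/2$, and let $(X_i,B_i)$ be i.i.d. pairs satisfying (11). Then*
$$\mathbb E\sup_{w,b\in\mathcal H(\alpha,L)}\Big|\frac1n\sum_i\epsilon_i\,(\mathrm{Id}-\Pi)\big[w\,\chi(K(B_i-b))\big](X_i)\Big|\le C\Big(\frac{\eta^{-d}}n+\frac{K\eta^{\alpha-d/2}}{\sqrt n}+\frac{K^{d/(2\alpha)}\Omega}{\sqrt n}\Big).\tag{13}$$

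Now
$$\phi_i=\int w\,\big[\chi(K(B_i-b))-\chi(K(L-b))\big]\,d\mu,\qquad Q_\mu=\iint ww'\,\chi(K(b'-b))\,d\mu\,d\mu.$$
We apply Lemma 2 three times: with the latent curves $B_i$, with the constant curve $L$, and with the curve $0$. In the last case we enlarge the radius so that the ball contains $ww'$ and $b-b'$. Hence $\Gamma(\chi,K)$ is bounded by a constant times the right side of (13).

**Choice of $\eta$.** The second term in (13) is at most the first when
$$\eta\le\eta_1:=(nK^2)^{-1/(2\alpha+d)}.$$
The third is at most the first when
$$\eta\le\eta_2:=K^{-1}\max_{p\in\{\beta,r\}}z^{1/(2d+p)},$$
with $\eta_2=\infty$ if $\alpha\le1$. Since $K\le n^{\alpha/d}$, we have $\eta_1\le K^{-1/\alpha}$. Take for $\eta$ the largest power of two not exceeding $\min(\eta_1,\eta_2)$. The lemma follows from $\eta_1^{-d}/n=V_1(K)$ and $\eta_2^{-d}/n=V_2(K)$. ∎

### 4.4. Proof of Lemma 2

The following deterministic estimate is proved in Section 4.5.

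**Lemma 3.** *Let $\ell=2^{-j}\in[\eta,1]$ and $\Delta\in\mathcal H(\alpha,2L)$. Let $P$ and $S$ be polynomials of degree at most $2m$ on each dyadic cube of side $\ell$, with $\|P-K\Delta\|_\infty\le C_0$ and $\|S\|_\infty\le1$. For every smooth compactly supported function $\chi$,*
$$\big\|(\mathrm{Id}-\Pi)[S\chi(P)]\big\|_{L^2(A_1)}^2\le C\big((\eta/\ell)^r+\Omega^2\big),$$
*where $C$ may depend on $\chi$ and $C_0$.*

For $b\in\mathcal H(\alpha,L)$ and $j\ge0$, take the first nearest element of a fixed $2^{-j\alpha}$-net. Replace it, on each dyadic cube of side $2^{-j}$, by its Taylor polynomial of degree $m$ at the centre. The resulting function $b_j$ satisfies $\|b-b_j\|_\infty\le C2^{-j\alpha}$, and the map $b\mapsto b_j$ takes at most $\exp(C2^{jd})$ values.

Apply this map to $w$, to $b$ and to a generic latent curve $B$. Set
$$\Delta_j=B_j-b_j,\qquad g_j=w_j\,\chi(K\Delta_j),\qquad a_j=K2^{-j\alpha}.$$
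Let $j_0$ be the first index with $a_j\le1$. Then $j_0\le J$ and $a_{j_0}\ge2^{-\alpha}$. With $D_{j_0}=g_{j_0}$ and $D_j=g_j-g_{j-1}$ for $j>j_0$, we have the uniformly convergent expansion
$$w\,\chi(K(B-b))=\sum_{j\ge j_0}D_j.$$
As $(w,b)$ varies, $D_j$ ranges over at most $\exp(C2^{jd})$ functions of the pair $(x,B)$. The curve $B$ is part of the argument of these functions, so it adds no entropy.

For $j>j_0$,
$$D_j=(w_j-w_{j-1})\chi(K\Delta_j)+\int_0^1w_{j-1}K(\Delta_j-\Delta_{j-1})\,\chi'\big(K\Delta_{j-1}+tK(\Delta_j-\Delta_{j-1})\big)\,dt.$$
The factors in front of $\chi$ and $\chi'$ are piecewise polynomials bounded by $Ca_j$. The arguments of $\chi$ and $\chi'$ are within a constant of $K(B-b)$. By (12), $\|(\mathrm{Id}-\Pi)D_j\|_\infty\le Ca_j$ for all $j\ge j_0$. By Lemma 3 and (11), the second moment of $(\mathrm{Id}-\Pi)D_j$ is at most $Ca_j^2((2^j\eta)^r+\Omega^2)$ for $j_0\le j\le J$.

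For these levels, Bernstein's maximal inequality bounds the expected supremum by
$$Ca_j\Big[\big((2^j\eta)^{r/2}+\Omega\big)\frac{2^{jd/2}}{\sqrt n}+\frac{2^{jd}}n\Big].$$
For $j>J$, Hoeffding's maximal inequality gives $Ca_j2^{jd/2}/\sqrt n$. Since $a_j\le1$, $\alpha>d/2$ and $r>2\alpha$, summing these geometric series gives (13). ∎

### 4.5. Proof of Lemma 3

The operator $\Pi$ is the product of $d$ commuting orthogonal projections $\Pi^{(i)}$, each acting on one coordinate. Hence $\|(\mathrm{Id}-\Pi)g\|_2^2\le\sum_i\|(\mathrm{Id}-\Pi^{(i)})g\|_2^2$. By Fubini's theorem it suffices to treat $d=1$. Let $g=S\chi(P)$.

**One interval.** Let $I$ be a dyadic interval of length $\ell$ on which $g$ is not identically zero. Put $h_I=\max(1,\sup_I|P|)$. Markov's inequality for polynomials gives $|g^{(r-1)}|\le C(h_I/\ell)^{r-1}$ on $I$. Thus
$$\|(\mathrm{Id}-\Pi)g\|_{L^\infty(I)}\le C\min(1,h_I\eta/\ell)^{r-1}.$$
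The polynomials $P$ and $S$ have a bounded number of intervals of monotonicity. The total variation of $g$ on $I$ is therefore at most $C$, whatever $h_I$ is. This gives $\|(\mathrm{Id}-\Pi)g\|_{L^1(I)}\le C\eta$. Multiplying the two bounds,
$$\int_I\big((\mathrm{Id}-\Pi)g\big)^2\le C\eta\min(1,h_I\eta/\ell)^{r-1}.\tag{14}$$

Let $C_1=1+C_0+\sup\{|t|:\chi(t)\ne0\}$. The intervals with $h_I\le8C_1$ contribute at most $C(\eta/\ell)^r$ in total. If $\alpha\le1$, then $P$ is constant on each interval and no other interval contributes. Suppose from now on that $\alpha>1$.

**Counting steep crossings.** The next count is an elementary instance of the quantitative Sard theory of Yomdin (1983). For $s>0$ let
$$E_s=\{x\in[0,1]:|\Delta(x)|\le2s\ell,\ |\Delta'(x)|\ge s\}.$$
This set is empty if $s>2L$. Otherwise we claim that
$$E_s\text{ meets at most }Cs^{1-\beta}\text{ dyadic intervals of length }\ell.\tag{15}$$

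Since $\beta-1=1/(\alpha-1)$, we can cut $[0,1]$ into at most $Cs^{1-\beta}$ pieces on each of which $\Delta'$ is within $s/4$ of a Taylor polynomial $p$ of degree at most $m-1$. In one piece, $E_s$ is contained in $\{|p|\ge s/2\}$, which is a union of at most $2m$ intervals. On each of these, $\Delta$ is monotone with $|\Delta'|\ge s/4$. The part of $E_s$ that it contains therefore has diameter at most $16\ell$. This proves (15).

**Summation.** Suppose $h_I>8C_1$. Let $s$ be the power of two with $4s\le h_I/(K\ell)<8s$. At some point of $I$ we have $g\ne0$, and there $|\Delta|\le C_1/K<s\ell$. At some point of the closure of $I$ we have $|\Delta|\ge(h_I-C_0)/K>2s\ell$. On a subinterval, $|\Delta|$ thus passes from $s\ell$ to $2s\ell$ while staying between these values. By the mean value theorem, $I$ meets $E_s$.

By (14) and (15), such intervals contribute at most
$$C\eta\sum_{s\in2^{\mathbb Z},\ s\le2L}s^{1-\beta}\min(1,K\eta s)^{r-1}.$$
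Recall that $1<\beta<r$. Splitting the sum at $s=1/(K\eta)$ bounds it by $C(K\eta)^{\beta-1}$. Replacing the minimum by $K\eta s$ bounds it by $C(K\eta)^{r-1}$. The contribution is therefore at most $C\Omega^2$. ∎

### 4.6. Proof of Theorem 2

The loss on $A$ is bounded, so we may take $n$ large. The grid then contains $L'=\lceil2L\rceil$ and a value $\alpha'$ with
$$\max(m,\alpha/2)<\alpha'\le\alpha,\qquad\alpha-\alpha'\le1/\log n.$$
We have $\mathcal N(\alpha,L)\subset\mathcal N(\alpha',L')$. So (7) holds for the corresponding estimator $\hat\nu$, on the first half of the sample.

We return to the class of regularity $\alpha$ by smoothing. Let $b\in\mathcal H(\alpha',L')$. Convolve an extension of $b$ with a smooth compactly supported kernel of integral one, whose moments of orders $1,\dots,m$ vanish, at bandwidth $\varepsilon=n^{-2/\alpha}$. The result $\tilde b$ satisfies $\|\tilde b-b\|_\infty\le C\varepsilon^{\alpha'}\le C/n$. Its derivatives of order at most $m$ are bounded. Over a distance $t$, those of order $m$ vary by at most
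$$C\min\big(t^{\alpha'-m},\ \varepsilon^{\alpha'-m-1}t\big)\le C\varepsilon^{\alpha'-\alpha}t^{\alpha-m}\le C\exp(2/\alpha)\,t^{\alpha-m}.$$

Apply this smoothing to the finitely many weights and curves of $\hat\nu$, and call the result $\tilde\nu$. The function $w_0=\int w\,d\tilde\nu-1$ is bounded by $C/n$. For a constant $L''\ge L$, the measure $\tilde\mu=\tilde\nu-\nu-\delta_{(w_0,0)}$ belongs to $\mathcal S(\alpha,L'')$. Replacing $\hat\mu$ by $\tilde\mu$ changes the expression in braces in (7) by $O(1/n)$. Proposition 2 now gives $\mathbb E\|\hat F_{\alpha',L'}-F_\nu\|^2\le Cr_n$.

The selection step is standard. Condition on the first half of the sample. For a candidate $t$, let $D_t$ be the difference between the contrasts of $t$ and $F_\nu$ on $A_2$ at one new observation. Then
$$\mathbb ED_t=\iint_A(t-F_\nu)^2f_X,\qquad|D_t|\le|A_2|,\qquad\mathbb ED_t^2\le4|A_2|\,\mathbb ED_t.$$
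Let $\bar D_t$ be the mean over the second half. Bernstein's inequality and a union bound over the $M_n^3$ candidates give
$$\mathbb E\max_t\big(\tfrac12\mathbb ED_t-\bar D_t\big)\le C(\log M_n)/n.$$
The weighted risk of $\tilde F$ is thus at most twice that of any candidate, plus $C(\log M_n)/n$. The last term is $O(r_n)$ because $\rho<1$. ∎

### 4.7. Proof of Theorem 3, Corollary 1 and the lower bound in Theorem 4

We prove the lower bounds $n^{-e_1}$ and $n^{-e_2}$ for every $\alpha>0$, and $n^{-e_3}$ for $\alpha>1$. We always take $w\equiv1$ and real curves, placed on the first axis if $q>1$. It is enough to use curves in a fixed ball $\mathcal H(\alpha,L_0)$, since multiplying $Y$ by a constant only rescales the loss.

Cut $A_1$ into $H^d$ cubes $I=x_I+[0,1/H]^d$. Let $\psi$ be smooth, supported in $(0,1)^d$, with values in $[0,1]$, and equal to $1$ on $[1/4,3/4]^d$. Put $\psi_I(x)=\psi(H(x-x_I))$.

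**The exponent $e_1$.** Take $H=\lceil(2f_1n)^{1/d}\rceil$ and $Y=H^{-\alpha}\sum_I\omega_I\psi_I(X)$. Give the $\omega_I$ independent uniform priors on $\{0,1\}$. With probability at least $1/2$, a given cube $I$ contains no observation, and then the posterior of $\omega_I$ is uniform. At $x\in I$, the two possible laws are at squared distance $(H^{-\alpha}\psi_I(x))^\lambda$. The Bayes risk is therefore at least $cH^{-\lambda\alpha}\ge c'n^{-e_1}$.

**A family of crossing curves.** Take positive integers $H,K,R$ and a real number $a>0$ such that
$$(R-1)H\le K,\qquad a\le\min(1,KH^{-\alpha}),\qquad na^2\le R^{2d}KH^d.\tag{16}$$
We show that the minimax risk is at least
$$c\,a^2R^{-d}K^{-1-\lambda}.\tag{17}$$

Let $g\not\equiv0$ be the $d$-th derivative of a smooth function compactly supported in $(0,1)$, with $|g|\le1/4$. The parameters are numbers $\omega_{I,k,t}\in[-1,1]$, indexed by the cubes $I$, by $k\in\{0,\dots,R-1\}^d$, and by the integers $t$ with $dK\le t<(d+1)K$.

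Let $\ell_0=2d+2$. Draw independently $V$ uniform on $[0,\ell_0]$ and $M$ uniform on $\{0,\dots,R-1\}^d$. Given $(V,M)$, draw independent Bernoulli variables $\zeta_I$ with parameters $\frac12+\sum_t\omega_{I,M,t}\,g(KV-t)$. These parameters lie in $[1/4,3/4]$. Define the random curve
$$B(x)=V+\frac HK\,M^\top x+\frac aK\sum_I\zeta_I\psi_I(x).$$
By (16), it belongs to a fixed Hölder ball.

The density of $B(x)$ is bounded and is affine in $\omega$. Writing $\iota=(I,k,t)$, it equals $p_\omega=p_0+\sum_\iota\omega_\iota u_\iota$, where
$$u_{I,k,t}(x,y)=\frac{\mathbf 1_I(x)}{\ell_0R^d}\Big[g\big(Ky-t-Hk^\top x-a\psi_I(x)\big)-g\big(Ky-t-Hk^\top x\big)\Big].$$
All the $u_\iota$ vanish for $y\notin[d,\ell_0]$. For $y\in[d,\ell_0]$ and $x\in I$, the event $\zeta_I=0$ alone gives $p_\omega(x,y)\ge1/(4\ell_0)$.

**Near orthogonality.** We claim that for all real coefficients $h=(h_\iota)$,
$$\iint\Big(\sum_\iota h_\iota u_\iota\Big)^2dx\,dy\le\frac{Ca^2}{R^{2d}KH^d}\,|h|^2.\tag{18}$$
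The cubes do not overlap, so we may treat one of them. Change variables to $z=H(x-x_I)$ and $y'=Ky$, which produces the factor $(KH^d)^{-1}$. The Fourier transform of the sum in $y'$ is
$$\frac{\hat g(\xi)}{\ell_0R^d}\big(e^{-ia\psi(z)\xi}-1\big)\sum_kC_k(\xi)e^{-i\xi k^\top z},\qquad|C_k(\xi)|=\Big|\sum_th_{I,k,t}e^{-i\xi t}\Big|.$$
Cover $[0,1]$ by whole periods of length $2\pi/|\xi|$. Parseval's identity gives
$$\int_{[0,1]^d}\Big|\sum_kC_k(\xi)e^{-i\xi k^\top z}\Big|^2dz\le\Big(1+\frac{2\pi}{|\xi|}\Big)^d\sum_k|C_k(\xi)|^2.$$
Also $|e^{-ia\psi\xi}-1|\le a|\xi|$. Since $\hat g(\xi)=O(|\xi|^d)$ at zero, the weight $\xi^2|\hat g(\xi)|^2(1+2\pi/|\xi|)^d$ is bounded and rapidly decreasing. The function $|C_k|^2$ is $2\pi$-periodic with mean $\sum_th_{I,k,t}^2$. Integrating in $\xi$ proves (18).

**The Bayes risk.** We use the van Trees argument (Gill and Levit, 1995). Give the $\omega_\iota$ independent priors with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $S_h$ be the derivative in the direction $h$ of the logarithm of the joint density of $\omega$ and the data. By (16), (18) and the lower bound on $p_\omega$, we have $\mathbb ES_h^2\le C|h|^2$.

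For any statistic $\hat\theta$ of finite risk, integration by parts gives $\mathbb E[(\hat\theta-h^\top\omega)S_h]=|h|^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\hat\theta-h^\top\omega)^2\ge c|h|^2.$$
The loss is a squared Hilbert norm. Apply this inequality to each coordinate of $\sum_\iota\omega_\iota u_\iota$ in an orthonormal basis of the span of the $u_\iota$, and add. The Bayes risk is at least
$$c\sum_\iota\int|u_\iota(x,\cdot)|_\lambda^2\,dx.$$

For $0<a\le1$, the Fourier representation of the energy norm gives
$$|g(\cdot-a)-g|_\lambda^2=c\int|\hat g(\xi)|^2\,|e^{-ia\xi}-1|^2\,|\xi|^{-1-\lambda}d\xi\ge c'a^2.$$
By scaling, each of the $H^dR^dK$ terms of the sum is at least $ca^2H^{-d}R^{-2d}K^{-2-\lambda}$. This proves (17).

**Choice of the parameters.** Each of the following choices satisfies (16).

- Take $K=R=1$, $H=\lceil n^{1/(2\alpha+d)}\rceil$ and $a=H^{-\alpha}$. Then (17) has order $n^{-e_2}$.
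- For $\alpha>1$, take $H=\lceil n^{1/((2d+1)\alpha-d)}\rceil$, $K=\lceil H^\alpha\rceil$, $R=\lceil K/H\rceil$ and $a=1$. Then (17) has order $H^{-(d+1+\lambda)\alpha+d}$, that is, $n^{-e_3}$.

This proves Theorem 3 and completes the proof of Theorem 4.

For Corollary 1, take $\lambda=H=a=1$ and $R=K=\lceil n^{1/(2d+1)}\rceil$, and replace $\psi$ by the constant $1$. The proof of (17) is unchanged, and the curves $B/(\ell_0+1)$ are affine with coefficients in $[-1,1]$. The bound is $cK^{-d-2}$, as required. For the upper bound, note that $\mathcal N_{\rm aff}\subset\mathcal N(\alpha,L_\alpha)$ for every $\alpha$ and a suitable $L_\alpha$, and apply Theorem 1 with $\alpha$ large. ∎

### 4.8. Proof of Proposition 1

Fix $x$, and write $|W|^2=\sum_iW_i(x)^2$ and $K=n^{1/(d+1)}$. We compare two submodels of $\mathcal N_{\rm aff}$.

In the first, $Y$ is a random sign independent of $X$. The risk at $x$, integrated in $y$, equals $\mathbb E|W|^2/2$.

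In the second, $Y=\theta^\top X$, and we average the risk over $\theta$ uniform on $[-1,1]^d$. Let $\kappa$ be the characteristic function of $\theta$, which is real and square integrable. By Plancherel's identity and Jensen's inequality, the average risk at $x$ is at least
$$\frac1{2\pi}\int_K^\infty\mathbb E\Big(1-\sum_iW_i(x)\,\kappa\big(\xi(X_i-x)\big)\Big)^2\frac{d\xi}{\xi^2}.\tag{19}$$
For $\xi\ge K$, the sum $N_\xi=\sum_i\kappa(\xi(X_i-x))^2$ has expectation at most $C_2nK^{-d}=C_2K$.

If $\mathbb P(|W|^2\ge1/(16C_2K))\ge1/2$, the first risk is at least $c/K$. Otherwise, Markov's inequality shows that $|W|^2N_\xi\le1/4$ with probability at least $1/4$, for each $\xi\ge K$. On this event the square in (19) is at least $1/4$, so (19) is at least $c/K$. The sum of the two risks is thus at least $c/K$ at every $x$. Integrating in $x$ ends the proof. ∎

### 4.9. Proof of Theorem 5

Define $v_i$ as $\hat v_i$, with $G$ in place of $\hat G$. Then $0\le v_i\le1/c_0$ and $\mathbb E[v_i\mid X_i,Y_i]=\mathbf 1_{\{Y_i\le\tau\}}$. The inequality of Bitouzé et al. (1999), with the roles of the lifetime and the censoring time exchanged, states that for an absolute constant $C$ and all $t>0$,
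$$\mathbb P\Big(\sqrt n\,\sup_y\mathbb P(Y>y)\,|\hat G(y)-G(y)|>t\Big)\le2.5\exp(-2t^2+Ct).$$
By [A2], it follows that $\varepsilon_n=\max_i|\hat v_i-v_i|$ satisfies $\mathbb E\varepsilon_n^2\le C/n$.

The curves $T\circ b$ lie in a ball $\mathcal H(\alpha,L')$, where we take $L'\ge\max(L,\|T\|_\infty)$. So $(X,T(Y))$ follows model (4) with radius $L'$. Let $\hat\mu\in\mathcal S(\alpha,L')$ be the image of $\hat\nu-\nu$ under $(w,b)\mapsto(w,T\circ b)$, and let $g=\hat F^{\,c}-F_\nu$. With $\lambda=1$,
$$Q_{\hat\mu}(x)=\int g(x,y)^2\,T'(y)\,dy,\qquad\Lambda_{\hat\mu}(x,T(u))=\int_u^\infty g(x,y)\,T'(y)\,dy.$$
The second quantity vanishes for $u>\tau$, and its absolute value is at most $CQ_{\hat\mu}(x)^{1/2}$.

Let $\xi_n$ be built from $(X_i,T(Y_i),v_i)$. Expanding (6) gives
$$\|\hat\mu\|_n^2\le2\xi_n(\hat\mu)+C\varepsilon_n\|\hat\mu\|_n+1/n,$$
and hence $\|\hat\mu\|_n^2\le4\xi_n(\hat\mu)+C\varepsilon_n^2+2/n$. Proposition 2 yields $\mathbb E\|\hat\mu\|_f^2\le Cr_n$. Since $T'=1$ on $[0,\tau']$, this is the upper bound.

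For the lower bound, the curves of Section 4.7 are nonnegative. Multiply them by a small constant so that they lie in $\mathcal H(\alpha,L)$ and take values in $[0,\tau']$. Replace the curve by the constant $L>\tau$ with probability $p=c_0/(1-G(\tau))<1$. Then [A2] holds, and on $A$ the conditional distribution function is multiplied by $1-p$. A censored sample from this model can be simulated from a complete sample of the original one. The bounds of Section 4.7 therefore apply. ∎
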